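# World View Existence in Founded Autoepistemic Equilibrium Logic Is $\Sigma_4^P$-Complete: A Trichotomy for Epistemic Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Founded Autoepistemic Equilibrium Logic (FAEEL) is defined for arbitrary modal theories. However, Fandinno's splitting and tightness theorems concern programs whose only operator is $\mathbf K$, with $\mathbf M$ read as $\neg\mathbf K\neg$. We determine which extensions of this language can be brought back to it. For finite propositional programs with a fixed finite set of further epistemic operators in rule bodies, exactly one of three cases occurs. In the first, the operators can be compiled into $\mathbf K$ at linear cost. In the second, world view existence is still $\Sigma_3^P$-complete, but any compilation that remains correct under added objective constraints needs exponentially many subjective literals in the worst case. In the third, an exponential bound also holds, and world view existence is $\Sigma_4^P$-complete. The problem is also $\Sigma_4^P$-complete for finite FAEEL theories, one level above Gelfond's original semantics. Up to equivalence, sixteen subjective formulas express $\mathbf M$ classically. Nine of them fall in the first case and seven in the third.

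**Keywords:** Answer Set Programming, Epistemic Logic Programs, Foundedness, Computational Complexity

## 1 Introduction

*Epistemic logic programs* (Gelfond 1991) allow a rule to inspect a whole collection of stable models, called a *world view*. The literal $\mathbf Kl$ asks whether $l$ holds in all of them, and $\mathbf Ml$ whether it holds in at least one. Under Gelfond's semantics (G91), such a question may justify its own answer: the rule $a\leftarrow\mathbf Ka$ has the world view $[\{a\}]$ besides the intended $[\emptyset]$. *Founded Autoepistemic Equilibrium Logic* (FAEEL; Cabalar et al. 2019, 2020) was designed to remove world views of this kind.

Fandinno (2019) showed that the FAEEL-world views of a theory are the G91-world views that pass a minimality test, given by a logic called FEEL. He then proved that FAEEL satisfies epistemic splitting and that it agrees with G91 on epistemically tight programs. These last two results concern what we call *ordinary programs*, where $\mathbf K$ is applied to literals in rule bodies and $\mathbf M$ abbreviates $\neg\mathbf K\neg$. A footnote there observes that other readings of $\mathbf M$ give other degrees of foundedness, and leaves their study open.

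To see why one may want another reading, take the rule

$$a\leftarrow\mathbf Ma \tag{1}$$

With $\mathbf M$ read as $\neg\mathbf K\neg$, FAEEL keeps the self-supported world view $[\{a\}]$. A stricter reading should discard it, while keeping the world view $[\{a,b\},\{a,c\}]$ of

$$b\vee c\qquad a\leftarrow b\qquad a\leftarrow\mathbf Ma \tag{2}$$

where $a$ has an independent derivation in one belief set. Such readings are definable in FAEEL. One might expect to eliminate them with auxiliary atoms, as is done with nested formulas in equilibrium logic (Cabalar et al. 2005), and then to apply the results for ordinary programs. We show that every such reading raises the complexity of world view existence from $\Sigma_3^P$ to $\Sigma_4^P$.

Our main contribution is a classification of all epistemic operators definable in FAEEL, of any arity, when used in the bodies of finite propositional programs.

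- *Universal* operators can be eliminated at linear cost.
- *Tame* operators that are not universal leave the complexity unchanged. Still, eliminating them takes exponentially many subjective literals, provided that the translation must remain correct when objective constraints are added.
- Each remaining operator is *wild*. It has an exponential bound of the same kind, and it makes world view existence $\Sigma_4^P$-complete.

The exponential bounds need no complexity-theoretic assumption and allow any number of auxiliary atoms. They also hold for translations into arbitrary theories under G91, where they are optimal up to the constant in the exponent. As a second contribution, we settle the complexity of world view existence for finite FAEEL theories, and show that the extra level comes from the FEEL half of Fandinno's characterisation.

Section 2 gives the background. Section 3 introduces the three kinds of operators and Section 4 proves the classification. Sections 5 and 6 contain related work and conclusions. The proofs of the upper bounds and of one auxiliary result are in the Appendix.

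## 2 Background

Formulas are built from atoms and $\bot$ with $\wedge,\vee,\to$ and $\mathbf K$. We write $\neg\varphi$ for $\varphi\to\bot$ and $\top$ for $\neg\bot$. A formula is *objective* if it does not contain $\mathbf K$, and *subjective* if every occurrence of an atom is in the scope of $\mathbf K$. All theories and signatures are finite. The *modal subformulas* of a theory are its distinct subformulas $\mathbf K\psi$, nested ones included.

### 2.1 Belief views

A *pair* is an interpretation $\langle H,T\rangle$ of the logic of here-and-there (HT), that is, two sets of atoms with $H\subseteq T$. It is *total* if $H=T$, and we then identify it with $T$. A *(belief) view* $V$ is a non-empty set of pairs, written in square brackets. It is total if all its pairs are, and its members are then called *belief sets*. We put $V^t=\{T\mid\langle H,T\rangle\in V\}$.

Satisfaction treats $\bot,\wedge,\vee$ in the usual way, and:

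- $(V,H,T)\models a$ iff $a\in H$;
- $(V,H,T)\models\varphi\to\psi$ iff the material implication holds both at $(V,H,T)$ and at $(V^t,T,T)$;
- $(V,H,T)\models\mathbf K\psi$ iff $(V,H',T')\models\psi$ for all $\langle H',T'\rangle\in V$.

For objective formulas $V$ is irrelevant, and we obtain HT. For subjective formulas the pair is irrelevant. We call $V$ a *model* of $\Gamma$, written $V\models\Gamma$, if every formula of $\Gamma$ holds at every pair of $V$.

Satisfaction is *persistent*: what holds at $(V,H,T)$ holds at $(V^t,T,T)$ (Cabalar et al. 2019, Proposition 1). Hence $\neg\varphi$ holds at $(V,H,T)$ iff $\varphi$ fails at $(V^t,T,T)$.

### 2.2 G91, FEEL and FAEEL

The set $\mathrm{SM}[\Gamma]$ of stable models of an objective theory consists of its classical models $T$ such that no $\langle H,T\rangle$ with $H\subsetneq T$ satisfies $\Gamma$. For any theory $\Gamma$ and total view $W$, the reduct $\Gamma^W$ replaces each maximal subformula $\mathbf K\psi$ by $\top$ if $W\models\mathbf K\psi$, and by $\bot$ otherwise. We call $W$ a *G91-world view* if $W=\mathrm{SM}[\Gamma^W]$. In that case $W\models\Gamma$.

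A *witness against* $W$ is a non-total model $V$ of $\Gamma$ with $V^t=W$. A *FEEL-world view* is a total model with no witness against it. The reader may take the following result as the definition of FAEEL.

**Theorem 1** (Fandinno 2019, Theorem 4). *The FAEEL-world views of a theory are those G91-world views that are also FEEL-world views.*

### 2.3 Ordinary programs

An *objective literal* is an atom preceded by at most two negations. An *ordinary program* is a set of rules

$$a_1\vee\dots\vee a_n\leftarrow L_1\wedge\dots\wedge L_m$$

where the $a_i$ are atoms. Each $L_j$ is an objective literal, or a formula $\mathbf Kl$ preceded by at most two negations, with $l$ an objective literal. A rule with $n=0$ is a *constraint*.

Suppose that $V^t$ satisfies a rule. Then $V$ satisfies it iff the head meets $H$ at every pair where the body holds. By persistence, this is automatic at total pairs, and it is automatic for constraints. In particular, objective constraints only filter the stable models of a reduct, and they do not change the witnesses against a view that satisfies them.

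## 3 Epistemic Operators

**Definition 1.** An *operator* of arity $r\ge1$ is a subjective formula $\mu$ over atoms $P=\{p_1,\dots,p_r\}$. Substituting objective literals $\mathbf l=(l_1,\dots,l_r)$ for these atoms gives a *subjective atom* $\mu(\mathbf l)$. Given a set $\mathcal C$ of operators, always assumed to contain $\mathbf Kp$, a *$\mathcal C$-program* is defined like an ordinary program, with subjective atoms $\mu(\mathbf l)$, $\mu\in\mathcal C$, in place of $\mathbf Kl$.

The remarks of Section 2.3 apply to these programs too. The *image* of a pair under $\mathbf l$ is

$$\mathbf l(H,T)=\big\langle\{p_i\mid\langle H,T\rangle\models l_i\},\ \{p_i\mid T\models l_i\}\big\rangle,$$

and $\mathbf l(V)$ is the set of images of the pairs of $V$. Since $\mathbf l(V)^t=\mathbf l(V^t)$, structural induction gives

$$V\models\mu(\mathbf l)\quad\text{iff}\quad\mathbf l(V)\models\mu.$$

We write $V^+=V\cup V^t$ and call $V$ *closed* if $V=V^+$. Note that $\mathbf l(V^+)=\mathbf l(V)^+$.

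**Definition 2.** An operator $\mu$ is

- *tame* if $V^+\models\mu$ implies $V\models\mu$ for every view $V$, and *wild* otherwise;
- *universal* if, whenever a closed view $V$ satisfies $\mu$, so does every $V'\subseteq V$ with $(V')^t=V^t$.

Every universal operator is tame.

**Example 1.** The operators $\mathbf Kp$, $\mathbf K(p\to q)$ and $\neg\mathbf K\neg p$ are universal. Every operator without nested $\mathbf K$ is tame because, for objective $\psi$, the formula $\mathbf K\psi$ has the same value in $V$ and $V^+$. In particular, $\mathbf Kp\to\mathbf Kq$ is tame. It is not universal: with $T=\{p,q\}$, it holds in $[\langle\emptyset,T\rangle,\langle\{p\},T\rangle,T]$ and fails once the first pair is removed.

A *reading of $\mathbf M$* is a unary operator that agrees with $\neg\mathbf K\neg p$ on total views. G91 cannot tell two readings apart, but FAEEL can.

**Proposition 1.** *Up to having the same models, there are sixteen readings of $\mathbf M$. Nine are universal and seven are wild.*

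*Proof.* The pairs over $\{p\}$ are $0=\langle\emptyset,\emptyset\rangle$, $h=\langle\emptyset,\{p\}\rangle$ and $1=\langle\{p\},\{p\}\rangle$. A reading is determined by its values on the non-total views $[h]$, $[h,1]$, $[0,h]$ and $[0,h,1]$.

Let $\tau=\mathbf K(p\vee\neg p)$, which holds exactly in the total views, and let $\rho=\mathbf K(p\to\tau)$. On a non-total view $V$, the formulas $\rho$, $\rho\to\tau$, $\neg\neg\mathbf Kp$ and $\neg\mathbf Kp$ respectively express $1\notin V$, $1\in V$, $0\notin V$ and $0\in V$. So a conjunction $\chi_V$ of two of them singles out $V$ among the non-total views. Any set $F$ of non-total views is then realised by $\neg\mathbf K\neg p\wedge(\tau\vee\bigvee_{V\in F}\chi_V)$. This gives sixteen readings.

Tameness says that $[h,1]\models\mu$ implies $[h]\models\mu$, and that $[0,h,1]\models\mu$ implies $[0,h]\models\mu$. This leaves $3\cdot3$ readings. To see that they are universal, let $V\models\mu$ be closed and let $V'\subseteq V$ with $(V')^t=V^t$. Then $(V')^+$ is $V$ or $V^t$. Both satisfy $\mu$, so $V'\models\mu$ by tameness. ∎

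**Example 2.** The reading $\Diamond p=\neg\mathbf K\neg p\wedge(\rho\to\tau)$ holds iff some pair has $p\in H$. It is wild, since it holds in $[h,1]$ and fails in $[h]$.

To compare languages, we ask a translation to preserve only the existence of world views, but to do so under added constraints.

**Definition 3.** Let $\mathcal S$ be G91 or FAEEL. A theory $\Gamma'$ *$\mathcal S$-simulates* $\Gamma$ if, for every set $\Delta$ of objective constraints over the atoms of $\Gamma$, the theory $\Gamma\cup\Delta$ has a FAEEL-world view iff $\Gamma'\cup\Delta$ has an $\mathcal S$-world view.

The size of $\Gamma'$, its auxiliary atoms and the time needed to find it are unrestricted.

## 4 A Trichotomy in Founded Autoepistemic Equilibrium Logic

From now on $\mathcal C$ is a fixed finite set of operators, on which all constants may depend. We begin with the upper bounds, which are proved in the Appendix.

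**Theorem 2.**

1. *Existence of a FAEEL-world view of a theory is in $\Sigma_4^P$. Every theory with $k$ modal subformulas is G91-simulated by a theory with at most $k+(k+2)3^k$ of them.*
2. *If all operators in $\mathcal C$ are tame, existence of a FAEEL-world view of a $\mathcal C$-program is $\Sigma_3^P$-complete.*
3. *If all operators in $\mathcal C$ are universal, every $\mathcal C$-program is FAEEL-simulated by an ordinary program of linear size. Projection onto the original atoms is a bijection between their FAEEL-world views.*

### 4.1 Switches

Both lower bounds use a small program that turns a local event, occurring at one pair, into an atom that holds at all pairs. It can be built from any operator that is not universal.

**Proposition 2.** *Let $\mu$ be an operator over $P$ that is not universal. There are a view $D\not\models\mu$ and a non-total pair $s=\langle H_s,T_s\rangle$ over $P$ such that:*

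- **(w)** *if $\mu$ is wild, then $s\in D$, and $E\models\mu$ whenever $D\cup\{T_s\}\subseteq E\subseteq D^+$;*
- **(t)** *if $\mu$ is tame, then $D$ is closed, $s\notin D$, $T_s\in D$ and $D\cup\{s\}\models\mu$.*

*Proof.* For (w), take $V\not\models\mu$ with $V^+\models\mu$. Let $D$ be maximal among the views between $V$ and $V^+$ that falsify $\mu$. Since $D\ne V^+=D^+$, some $s\in D$ has $T_s\notin D$. The claim follows by maximality.

For (t), take a closed $V\models\mu$ and a view $V'\subseteq V$ with $(V')^t=V^t$ and $V'\not\models\mu$. By tameness, $(V')^+\not\models\mu$. Add the pairs of $V\setminus(V')^+$ one at a time. They are non-total, all intermediate views are closed, and at some step $\mu$ becomes true. ∎

Fix $\mu$, $D$ and $s$. Put $D_s=D\cup\{s\}$, and write $d=\langle H_d,T_d\rangle$ for its members. The *selector* consists of the rules

$$c_d\leftarrow\textstyle\bigwedge_{e\in D_s\setminus\{d\}}\neg c_e\qquad(d\in D_s) \tag{3}$$

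A *switch* has its own copy of $P$, its own atoms $m$ and $r_d$ for $d\in D_s$, and the rules

$$p\leftarrow c_d\qquad(d\in D_s,\ p\in H_d) \tag{4}$$

$$p\leftarrow c_d\wedge r_d\qquad r_d\leftarrow c_d\wedge p\qquad(d\in D_s,\ p\in T_d\setminus H_d) \tag{5}$$

$$r_d\leftarrow\neg c_d\qquad(d\in D_s) \tag{6}$$

$$m\leftarrow\mathbf Kr_d\qquad r_d\leftarrow m\qquad\bot\leftarrow\neg\mathbf Kr_d\qquad(d\in D) \tag{7}$$

$$m\leftarrow\mu \tag{8}$$

Several switches will share one selector, and we distinguish their atoms by superscripts.

A belief set has *type* $d$ if it contains $m$ and all $r_e$, its only selector atom is $c_d$, and it meets $P$ in $T_d$. A total view is *regular* if each of its belief sets has a type and every type occurs. A pair $\langle H,T\rangle$ has the type of $T$, and is *active* if that type is $s$.

A pair of type $d$ is *coherent* if $H$ contains $c_d$ and all $r_e$ with $e\ne d$, and

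$$H\cap P=T_d\ \text{ if } r_d\in H,\qquad H\cap P=H_d\ \text{ otherwise.}$$

By inspection, a pair of type $d$ satisfies (3)–(6) iff it is coherent.

**Proposition 3.** *Let $V$ be a view such that $V^t$ is regular.*

1. *Suppose that $V$ satisfies (3)–(8), and that some active pair has $r_s\in H$ in case (w), or $r_s\notin H$ in case (t). Then $m\in H$ at every pair.*
2. *If all pairs are coherent, then $V$ satisfies (3)–(8) in each of the following situations.*
   - *The switch is **on**: every $H$ contains $m$ and all $r_d$ with $d\in D$.*
   - *The switch is **off**: no $H$ contains $m$, every pair of type $d\in D$ has $r_d\notin H$ and, in case (t), every active pair has $r_s\in H$.*

*Proof.* Let $E$ be the image of $V$ on $P$. By coherence, $E\subseteq D_s^+$.

1. If $V\models\mathbf Kr_d$ for some $d\in D$, apply (7). Otherwise, for each $d\in D$ some pair has $r_d\notin H$. That pair has type $d$ and image $d$, so $D\subseteq E$. In case (w), the given active pair has image $T_s$. In case (t), it has image $s$, and so $E=D\cup\{s\}$. In both cases $E\models\mu$ by Proposition 2, and (8) applies.

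2. The view $V^t$ satisfies (7) and (8). If the switch is on, all their head atoms are in every $H$. If it is off, then $m$ fails everywhere, each $\mathbf Kr_d$ with $d\in D$ fails, and $E=D\not\models\mu$. Hence none of their bodies holds. ∎

### 4.2 Wild operators

Let $\mu$ be wild, so that $D_s=D$. Let $\varphi$ be a propositional formula in disjunctive normal form over disjoint sets of variables $X,Y,Z,U$, and take a new atom $\bar v$ for each variable $v$. An assignment $\alpha\subseteq X$ is encoded by $\hat\alpha=\alpha\cup\{\bar x\mid x\in X\setminus\alpha\}$, and similarly for the other sets. For a disjunct $t$ of $\varphi$, let $\hat t$ result from replacing each $\neg v$ by $\bar v$.

With a new atom $w$, put $B=Y\cup\bar Y\cup\{w\}$ and $B'=B\cup U\cup\bar U$. The program $\Pi_\varphi$ consists of the selector, one switch for each $a\in B$, and:

$$x\leftarrow\neg\mathbf K\bar x\qquad\bar x\leftarrow\neg\mathbf Kx\qquad(x\in X) \tag{9}$$

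$$z\leftarrow\neg\bar z\qquad\bar z\leftarrow\neg z\qquad(z\in Z) \tag{10}$$

$$v\vee\bar v\qquad(v\in Y\cup U) \tag{11}$$

$$w\leftarrow\hat t\qquad(t\text{ a disjunct of }\varphi) \tag{12}$$

$$w\leftarrow m^y\wedge m^{\bar y}\qquad(y\in Y) \tag{13}$$

$$v\leftarrow m^w\qquad(v\in B') \tag{14}$$

$$r_s^a\leftarrow a\qquad(a\in B) \tag{15}$$

The idea is that a world view chooses $X$, a witness chooses $Y$, a belief set chooses $Z$ and a single pair chooses $U$.

For $A\subseteq2^Z$, let $\Delta_A$ contain the constraint $\bot\leftarrow\bigwedge_{z\in\gamma}z\wedge\bigwedge_{z\in Z\setminus\gamma}\neg z$ for every $\gamma\in 2^Z\setminus A$.

**Proposition 4.** *Let $A\ne\emptyset$. The program $\Pi_\varphi\cup\Delta_A$ has one G91-world view $W_\alpha$ for each $\alpha\subseteq X$, and no others. There is a witness against $W_\alpha$ iff*

$$\exists\beta\subseteq Y\ \ \forall\gamma\in A\ \ \exists\delta\subseteq U:\quad\varphi(\alpha,\beta,\gamma,\delta)\text{ is false.}$$

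*Proof.* Let $W$ be a G91-world view. The constraints in (7) force $W\models\mathbf Kr_d^a$, so every $m^a$ is a fact of the reduct. Rules (7) and (14) then derive all $r^a_d$ and all of $B'$. By (9), $W\models\mathbf Kx$ iff $W\not\models\mathbf K\bar x$, so (9) reduces to the facts $\hat\alpha$ for some $\alpha$. The remaining rules choose $\gamma\in A$ and $d\in D$, and derive $T_d$ in every copy of $P$.

Thus $W$ is the view $W_\alpha$ having one such belief set for each $(\gamma,d)$. Conversely, $W_\alpha$ produces this reduct, so it is a G91-world view. It is regular for every switch.

Now let $V$ be a witness against $W_\alpha$. The atoms defined by (3), (9) and (10) belong to $H$ whenever they belong to $T$, because the bodies of these rules contain only negated literals. By (15) and Proposition 3:

> (†) If $a\in B$ is in $H$ at some active pair, then $m^a$ is in $H$ at every pair.

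Suppose that $w\in H$ at an active pair. By (†) and (14), every $H$ includes $B'$. By (†) and (7), every $H$ then contains all $m^a$ and all $r_d^a$. Coherence makes $V$ total, a contradiction. So $w\notin H$ at all active pairs.

By (13) and (†), at most one of $y$ and $\bar y$ occurs in the sets $H$ of active pairs. By (11), these sets therefore include a common $\hat\beta$. For each $\gamma\in A$ there is an active pair whose $H$ includes $\hat\alpha$, $\hat\beta$, $\hat\gamma$ and some $\hat\delta$. As $w\notin H$, rule (12) shows that $\varphi(\alpha,\beta,\gamma,\delta)$ is false.

Conversely, take $\beta$ and assignments $\delta_\gamma$ as in the statement. Choose one pair over each belief set as follows.

- Keep $\hat\alpha$ and $\hat\gamma$ in $H$.
- Let $H\cap B'$ be $\hat\beta\cup\hat\delta_\gamma$ if the pair is active, and $B'$ otherwise.
- Make all pairs coherent, with switch $a$ on if $a\in\hat\beta$ and off otherwise.

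Rules (3)–(8) hold by Proposition 3, and (9)–(11) clearly hold. In (12), the body fails at active pairs and the head holds at the others. The bodies of (13) and (14) fail everywhere. In (15), the head is missing only at active pairs with switch $a$ off, and there $a\notin H$. So we have a model, and it is not total because $m^w$ is in no $H$. ∎

### 4.3 Tame operators that are not universal

Let $\mu$ now be tame and not universal, and let $Z=\{z_1,\dots,z_n,b\}$. Two subsets of $Z$ are *twins* if they differ exactly in $b$. The program $\Pi_n$ consists of the selector, switches numbered $1,\dots,n$, the rules (10), and:

$$g\leftarrow b\qquad g\leftarrow w\qquad\bar g\leftarrow\bar b\qquad\bar g\leftarrow w \tag{16}$$

$$w\leftarrow\mathbf Kg\qquad w\leftarrow\mathbf K\bar g\qquad\bot\leftarrow\neg\mathbf Kg \tag{17}$$

$$r_s^i\leftarrow w\qquad m^i\leftarrow\mathbf Kw\qquad(1\le i\le n) \tag{18}$$

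$$w\leftarrow\bar z_i\wedge r_s^i\qquad w\leftarrow z_i\wedge m^i\qquad(1\le i\le n) \tag{19}$$

**Proposition 5.** *Let $A\neq\emptyset$. Then $\Pi_n\cup\Delta_A$ has a FAEEL-world view iff $A$ contains no twins.*

*Proof.* For any G91-world view, the constraints in (7) and (17) make $w$ and all $m^i$ facts of the reduct. From them we derive $g$, $\bar g$ and all $r^i_d$ with $d\in D_s$. As before, there is a unique G91-world view $W$. It is regular and has one belief set for each $(\gamma,d)\in A\times D_s$. We show that it has a witness iff $A$ contains twins.

Let $V$ be a witness. The atoms defined by (10) are in $H$ whenever they are in $T$. If $w$ were in every $H$, then (16), (18), (7) and coherence would make $V$ total. So, by (17), one pair has $g\notin H$ and one has $\bar g\notin H$. By (16), both have $w\notin H$, the first has $b\notin T$ and the second has $b\in T$.

Suppose that these two pairs disagree on some $z_i$. By (19), the one containing $\bar z_i$ has $r_s^i\notin H$, so it is active. Proposition 3 puts $m^i$ in every $H$, and (19) then gives $w\in H$ at the other pair, a contradiction. Hence the two pairs determine twins in $A$.

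Conversely, let $\gamma$ and $\gamma\cup\{b\}$ be twins in $A$. Choose one pair over each belief set, and call the active pairs over these two assignments *special*. Starting from $H=T$, make the following changes.

- Remove $w$ and $g$ from the special pair over $\gamma$, and $w$ and $\bar g$ from the other one.
- If $z_i\in\gamma$, turn switch $i$ off.
- If $z_i\notin\gamma$, leave switch $i$ on and remove $r_s^i$ from the special pairs. This is allowed because $s\notin D$.

Finally, adjust the copies of $P$ so that all pairs are coherent. Rules (3)–(8) hold by Proposition 3, and (10) and (16) hold by construction. The formulas $\mathbf Kg$, $\mathbf K\bar g$ and $\mathbf Kw$ fail, and $r_s^i$ is missing only where $w$ is. So (17) and (18) hold. The bodies of (19) fail at the special pairs, and $w$ holds at all others. Thus we have a witness. ∎

### 4.4 The main theorem

The following result, proved in the Appendix, limits what a simulating theory can do.

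**Proposition 6.** *Fix a theory $\Gamma$, a set of atoms $Z$ and a semantics $\mathcal S$. Call $A\subseteq2^Z$ accepted if $\Gamma\cup\Delta_A$ has an $\mathcal S$-world view.*

1. *If $2^Z$ is accepted, then so is some non-empty $A$ with $|A|\le\max(1,N)$, in each of these cases:*
   - *$\mathcal S$ is G91, $\Gamma$ has $k$ modal subformulas, and $N=k$;*
   - *$\mathcal S$ is FAEEL, $\Gamma$ is a program with $k$ subjective atoms whose operators are tame and of arity at most $r$, and $N=2^rk$.*
2. *The accepted sets can be coloured with $N$ colours so that the union of any two of the same colour is accepted, in each of these cases:*
   - *$\mathcal S$ is G91, $\Gamma$ has $k$ modal subformulas, and $N=2^k$;*
   - *$\mathcal S$ is FAEEL, $\Gamma$ is an ordinary program with $k$ subjective atoms, and $N=(k+1)^k$.*

**Main Theorem.** *Let $\mathcal C$ be a finite set of operators, and consider the problem of deciding whether a finite $\mathcal C$-program has a FAEEL-world view. Exactly one of the following cases holds.*

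1. *All operators are universal. The problem is $\Sigma_3^P$-complete, and every $\mathcal C$-program is FAEEL-simulated by an ordinary program of linear size.*
2. *All operators are tame, but not all are universal. The problem is $\Sigma_3^P$-complete. For every $n\ge1$ there is a $\mathcal C$-program of size $O(n)$ such that any ordinary program FAEEL-simulating it has $k$ subjective atoms with $k\log_2(k+1)\ge2^n$.*
3. *Some operator is wild. The problem is $\Sigma_4^P$-complete. For every $n\ge1$ there is a $\mathcal C$-program of size $O(n)$ such that any program FAEEL-simulating it with tame operators of arity at most $r$ has at least $2^{n-r}$ subjective atoms.*

*In cases 2 and 3, any theory that G91-simulates the given program has at least $2^n$ modal subformulas.*

*Proof.* Theorem 2 gives case 1, the complexity in case 2 and membership in case 3.

In case 2, take $\Pi_n$. There are $2^{2^n}$ sets $A$ containing exactly one member of each pair of twins. By Proposition 5, a simulating theory accepts each of them and accepts no union of two different ones. In Proposition 6(2) they must all receive different colours. Hence $(k+1)^k\ge2^{2^n}$ for ordinary programs under FAEEL, and $2^k\ge2^{2^n}$ for theories under G91.

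In case 3, Proposition 4 with $A=2^Z$ and Theorem 1 show that $\Pi_\varphi$ has a FAEEL-world view iff $\exists X\forall Y\exists Z\forall U\,\varphi$ is true. For $\varphi$ in disjunctive normal form, this problem is $\Sigma_4^P$-complete.

For the size bounds, let $X=\emptyset$, let $Y,Z,U$ have $n$ variables each, and take

$$\varphi=\Big(\bigwedge_i\neg u_i\Big)\vee\bigvee_i(u_i\wedge y_i\wedge z_i)\vee\bigvee_i(u_i\wedge\neg y_i\wedge\neg z_i).$$

If $\beta$ and $\gamma$ agree at every index, then every $\delta$ satisfies $\varphi$. If they differ at $i$, then $\delta=\{u_i\}$ falsifies it. By Proposition 4, for non-empty $A$ the program $\Pi_\varphi\cup\Delta_A$ has a FAEEL-world view iff $A=2^Z$. Proposition 6(1) now gives $2^rk\ge2^n$ for tame programs under FAEEL, and $k\ge2^n$ for theories under G91. ∎

By Theorem 2(1), the bounds for G91 are optimal up to the constant in the exponent. We now turn to the full logic. A G91-world view is determined by the modal subformulas it satisfies, and we use this set to represent it.

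**Corollary 1.** *Deciding whether a finite theory has a FAEEL-world view is $\Sigma_4^P$-complete. Deciding whether a G91-world view, so represented, is a FEEL-world view is $\Pi_3^P$-complete. Both lower bounds hold for ordinary programs extended with rules $\mathbf Km\leftarrow a$, where $m$ and $a$ are atoms.*

*Proof.* Both upper bounds are established in the proof of Theorem 2(1). For hardness, keep rules (9)–(14) and add, for each $a\in B$,

$$\mathbf Km^a\leftarrow a\qquad m^a\leftarrow\mathbf Km^a\qquad\bot\leftarrow\neg\mathbf Km^a.$$

The proof of Proposition 4 applies with every pair regarded as active. Indeed, the last two rules make $m^a$ a fact of the reduct, and the first two give (†). To build the witness, put $m^a$ in every $H$ if $a\in\hat\beta$, and in none otherwise. This proves the first claim, and taking $X=\emptyset$ proves the second. ∎

Thus, unless the polynomial hierarchy collapses, no polynomial-time transformation of theories into ordinary programs preserves the existence of FAEEL-world views, even if added constraints are disregarded.

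**Corollary 2.** *Suppose that, under a reading of $\mathbf M$, FAEEL rejects the world view $[\{a\}]$ of program (1) and accepts the world view $[\{a,b\},\{a,c\}]$ of program (2). Then the reading is wild, so world view existence for programs with $\mathbf K$ and $\mathbf M$ is $\Sigma_4^P$-complete.*

*Proof.* Let $\mu$ be the reading. If $[h,1]\not\models\mu$, then $[\{a,b\},\langle\{c\},\{a,c\}\rangle]$ is a witness for program (2). So $[h,1]\models\mu$. The only possible witness for program (1) is then $[\langle\emptyset,\{a\}\rangle]$, which requires $[h]\not\models\mu$. ∎

## 5 Related work

Our starting point is the characterisation of FAEEL by Fandinno (2019). His tightness theorem identifies programs on which the FEEL test is redundant, so that a G91 solver, such as that of Fandinno and Lillo (2025), computes their founded world views. The Main Theorem bounds the reach of this approach. As soon as one operator is not universal, no preprocessing of polynomial size that respects added constraints can make G91 sufficient. Table 1 summarises the classification.

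| Operators | Example | Readings of $\mathbf M$ | Existence | Simulation by ordinary programs |
|---|---|---|---|---|
| universal | $\mathbf K(p\to q)$ | 9 | $\Sigma_3^P$-complete | linear |
| tame, not universal | $\mathbf Kp\to\mathbf Kq$ | 0 | $\Sigma_3^P$-complete | exponential lower bound |
| wild | $\Diamond p$ | 7 | $\Sigma_4^P$-complete | exponential lower bound |

*Table 1. Epistemic operators in rule bodies under FAEEL.*

Truszczyński (2011) proved $\Sigma_3^P$-completeness for G91, and we borrow his representation of world views by their modal subformulas. Eiter et al. (2024) treat non-ground programs and counting. The class $\Sigma_4^P$ appears in Shen and Eiter (2016), but for query answering under a semantics that maximises epistemic guesses; existence there remains in $\Sigma_3^P$. An earlier case in which groundedness costs one level is that of moderately grounded autoepistemic expansions (Eiter and Gottlob 1992). We know of no previous classification of operators for FAEEL, nor of an earlier determination of its complexity on theories.

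The closest result in form is due to Alviano and Faber (2013). They show that any single non-convex generalised atom raises the complexity of non-disjunctive, non-epistemic programs under the FLP semantics. Case (t) of Proposition 2 is a failure of convexity between views, since $\mu$ is true in $D^t$, false in $D$ and true in $D\cup\{s\}$. In our disjunctive setting it costs succinctness, while the jump in complexity comes from wildness.

Our reductions use the saturation technique of Eiter and Gottlob (1995). Definition 3 is a variant of the modularity conditions used to compare nonmonotonic logics (see Gottlob 1995), and the counting in case 2 is a standard fooling-set argument.

The operator $\Diamond$ is primitive in the logic of Fariñas del Cerro et al. (2015). Su (2025) advocates it on the basis of program (1), and also allows subjective literals in heads. Our results give the cost of each of these choices in FAEEL. The definability of $\Diamond$ from $\mathbf K$ and implication is the modal counterpart of the definability of $\exists$ in quantified HT, due to Mints (2010).

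## 6 Conclusions

We have classified all extensions of finite propositional epistemic programs by finitely many definable operators in rule bodies. Exactly the universal operators admit polynomial-size simulations by ordinary programs, the language of the splitting and tightness theorems. Exactly the wild ones raise world view existence to $\Sigma_4^P$, unless the polynomial hierarchy collapses. They include every reading of $\mathbf M$ that treats programs (1) and (2) as described in the introduction.

Our $\Sigma_4^P$-hardness proof uses disjunctive heads. We leave the classification for non-disjunctive programs open.

## Appendix A. Proofs of Results

Let $\mathbf K\psi_1,\dots,\mathbf K\psi_k$ be the modal subformulas of a theory $\Gamma$, and let $q_1,\dots,q_k$ be new atoms. We obtain $\varphi^\circ$ from $\varphi$ by replacing each maximal subformula $\mathbf K\psi_i$ by $q_i$. The *profile* of a view is $\sigma(V)=\{q_i\mid V\models\mathbf K\psi_i\}$. By persistence, $\sigma(V)\subseteq\sigma(V^t)$.

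**Lemma 1.**

1. *For each subformula $\varphi$ of $\Gamma$, we have $(V,H,T)\models\varphi$ iff $\langle H\cup\sigma(V),T\cup\sigma(V^t)\rangle\models\varphi^\circ$.*
2. *A total view $W$ has profile $\sigma$ iff, for every $i$, we have $q_i\in\sigma$ exactly when $T\cup\sigma\models\psi_i^\circ$ for all $T\in W$.*
3. *Let $\sigma'\subseteq\sigma=\sigma(V^t)$. Then $V$ has profile $\sigma'$ iff, for every $i$, we have $q_i\in\sigma'$ exactly when $\langle H\cup\sigma',T\cup\sigma\rangle\models\psi_i^\circ$ for all $\langle H,T\rangle\in V$.*

*Proof.* Item 1 follows by structural induction, and shows that the true profiles satisfy the conditions in items 2 and 3. These conditions have at most one solution, by induction on modal depth, because $\psi_i^\circ$ mentions only atoms $q_j$ standing for formulas of smaller depth than $\mathbf K\psi_i$. ∎

Given $\sigma'\subseteq\sigma$, call $\langle H,T\rangle$ *admissible* if $\langle H\cup\sigma',T\cup\sigma\rangle$ satisfies $\Gamma^\circ$ and all $\psi_i^\circ$ with $q_i\in\sigma'$.

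**Lemma 2.** *A total view $W$ with profile $\sigma$ has a witness iff, for some $\sigma'\subseteq\sigma$:*

- **(a)** *every $T\in W$ has an admissible pair $\langle H,T\rangle$;*
- **(b)** *some $T\in W$ has a non-total admissible pair;*
- **(c)** *for each $q_i\notin\sigma'$, some $T\in W$ has an admissible pair with $\langle H\cup\sigma',T\cup\sigma\rangle\not\models\psi_i^\circ$.*

*Proof.* Given a witness $V$, take $\sigma'=\sigma(V)$ and apply Lemma 1. Conversely, let $V$ consist of all admissible pairs with $T\in W$. By (a) and (b), $V^t=W$ and $V$ is not total. By (c) and Lemma 1(3), its profile is $\sigma'$. By Lemma 1(1), it is a model. ∎

**Proof of Theorem 2(1).** Let $W_\sigma$ be the set of stable models of $\Gamma^\circ$ after replacing the atoms of $\sigma$ by $\top$ and the other $q_i$ by $\bot$. The G91-world views are the non-empty sets $W_\sigma$ with profile $\sigma$. Membership in $W_\sigma$ is in coNP. So, by Lemma 1(2), the G91 condition can be checked in polynomial time with a $\Sigma_2^P$ oracle.

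The existence of a witness against $W_\sigma$ is in $\Sigma_3^P$. We guess $\sigma'$ and at most $k+1$ pairs for (b) and (c), whose correctness is a coNP condition. Condition (a) says that every $T$ either lies outside $W_\sigma$ or has an admissible pair, which is in $\Pi_2^P$. Guessing $\sigma$ first places the whole problem in $\Sigma_4^P$.

For the simulation, note that admissibility does not depend on $W$, and that every set of interpretations is classically defined by an objective formula. For fixed $\sigma'\subseteq\sigma$, conditions (a)–(c) are therefore expressed on total views by a conjunction of at most $k+2$ formulas $\mathbf K\theta$ or $\neg\mathbf K\theta$, with $\theta$ objective.

For each of the $3^k$ choices of $\sigma'\subseteq\sigma$, add to $\Gamma$ the negation of the formula stating that the profile is $\sigma$ and that (a)–(c) hold. Each added formula reduces to a tautology or a contradiction. Together they delete exactly the G91-world views that have a witness. This remains true after adding objective constraints, so Theorem 1 gives the result. ∎

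**Lemma 3.** *Let $\Pi$ be a program with tame operators and subjective atoms $\mu_j(\mathbf l_j)$, and let $V\models\Pi$. Let $V'$ be a view such that $(V')^t\models\Pi$, every non-total pair of $V'$ is in $V$, and $\mathbf l_j(V')=\mathbf l_j(V)^+$ for all $j$. Then $V'\models\Pi$. In particular, $V^+\models\Pi$.*

*Proof.* Every subjective body literal that holds in $V'$ holds in $V$. For unnegated ones this follows from tameness, and for negated ones from $\mathbf l_j(V')^t=\mathbf l_j(V)^t$. So a body that holds at a non-total pair in $V'$ holds at the same pair in $V$, and the head meets $H$. Total pairs need no check, by Section 2.3. ∎

**Proof of Theorem 2(2).** Let $\Pi$ have $k$ subjective atoms of arity at most $r$, and let $V$ be a witness against $W$. Choose $S\subseteq V$ with at most $3^rk+1$ pairs, containing a non-total pair and satisfying $\mathbf l_j(S)=\mathbf l_j(V)$ for all $j$. By Lemma 3, $W\cup S$ is also a witness.

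Now guess a profile, verify that it represents a G91-world view $W$, and compute the images $\mathbf l_j(W)$. As $r$ is fixed, polynomially many $\Sigma_2^P$ queries suffice. One more query decides whether a set $S$ of the above size makes $W\cup S$ a witness. Indeed, $S^t\subseteq W$ is a coNP condition, and the known images let us evaluate the rules at the pairs of $S$ in polynomial time. So the problem is in $\Sigma_3^P$.

Truszczyński (2011, Theorem 2) proves $\Sigma_3^P$-hardness of G91-world view existence by a reduction that produces ordinary programs. Replacing each unnegated $\mathbf Kl$ by $\neg\neg\mathbf Kl$ preserves their G91-world views. When every $\mathbf K$ is in the scope of negation, G91 and FAEEL coincide (Cabalar et al. 2019, Proposition 2). This gives hardness. ∎

**Proof of Theorem 2(3).** Every closed set of pairs over a finite signature is the set of HT-models of an objective program (Cabalar and Ferraris 2007). It suffices to take, for each missing pair $\langle H,T\rangle$, the rule

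$$\textstyle\bigvee_{a\in T\setminus H}a\leftarrow\bigwedge_{a\in H}a\wedge\bigwedge_{a\in T\setminus H}\neg\neg a\wedge\bigwedge_{a\notin T}\neg a.$$

We treat each subjective atom $\mu(\mathbf l)$ of $\Pi$ separately, with its own new atoms. For each closed view $E$ over the atoms of $\mu$, introduce an atom $e_E$. Add an objective program of constant size whose HT-models are given by

$$e_E\in H\iff\mathbf l(H,T)\in E,\qquad e_E\in T\iff\mathbf l(T,T)\in E.$$

Since $E$ is closed, every original pair has exactly one extension satisfying these *definitions*. The extension is total if the pair is. Next, replace $\mu(\mathbf l)$ by a new atom $m$ and add, for each closed $E\models\mu$, the rule

$$m\leftarrow\mathbf Ke_E\wedge\textstyle\bigwedge_{T\in E^t}\neg\mathbf K\neg e_{[T]}.$$

The result $\Pi^*$ is an ordinary program of linear size.

Consider a view that satisfies the definitions and has projection $V$. The body for $E$ holds iff $\mathbf l(V)\subseteq E$ and $\mathbf l(V)^t=E^t$. Using universality in one direction and $E=\mathbf l(V)^+$ in the other, we obtain:

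> (‡) The body of some rule for $m$ holds iff $V^+\models\mu(\mathbf l)$.

For a closed view $V$, let $V^*$ extend each pair according to the definitions, with $m\in H$ iff $V\models\mu(\mathbf l)$ and $m\in T$ iff $V^t\models\mu(\mathbf l)$. By (‡), $V^*\models\Pi^*$ iff $V\models\Pi$.

In a reduct of $\Pi^*$, each $m$ either is a fact or has no applicable rule. By (‡), every G91-world view of $\Pi^*$ is therefore of the form $W^*$. Moreover, the HT-models of $(\Pi^*)^{W^*}$ whose atoms $m$ are exactly these facts are the unique extensions of the HT-models of $\Pi^W$. Hence $W^*$ is a G91-world view of $\Pi^*$ iff $W$ is one of $\Pi$.

If $V$ is a witness against $W$, then so is $V^+$ by Lemma 3, and $(V^+)^*$ is a witness against $W^*$.

Conversely, let $V'$ be a witness against $W^*$, with projection $V$. If $V$ were total, the definitions and (‡) would make $V'$ total. So $V$ is not total. By (‡), $V^+\models\mu(\mathbf l)$ puts $m$ in every $H$ of $V'$. Negated literals are determined by $W$ and $W^*$. Thus, when a body of $\Pi$ holds in $V^+$ at a pair of $V$, its translation holds at a corresponding pair of $V'$, and the head meets $H$. Total pairs need no check, so $V^+$ is a witness against $W$.

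This proves the bijection. Since the translation leaves objective constraints unchanged, it is also a simulation. ∎

The last lemma is a level-ordering characterisation in the style of Fages (1994). Let $\Pi$ be an ordinary program with subjective atoms $\mathbf Kl_1,\dots,\mathbf Kl_k$. An ordering of a profile $\sigma$ *supports* $T$ if the following holds for every $q_i\in\sigma$, where $\sigma'$ is the set of predecessors of $q_i$: for all $H\subseteq T$,

$$\langle H\cup\sigma',T\cup\sigma\rangle\models\Pi^\circ\quad\text{implies}\quad\langle H,T\rangle\models l_i.$$

**Lemma 4.** *Let $W\subseteq\mathrm{SM}[\Pi^W]$ be a total view with profile $\sigma$. Then $W$ has no witness iff some ordering of $\sigma$ supports every $T\in W$.*

*Proof.* The atoms $q_i$ occur only in bodies of $\Pi^\circ$. So $\langle H\cup\sigma',T\cup\sigma\rangle\models\Pi^\circ$ remains true when $\sigma'$ is made smaller.

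Suppose that an ordering supports every $T\in W$, and let $V\models\Pi$ with $V^t=W$. By Lemma 1(1) and induction along the ordering, every $q_i\in\sigma$ belongs to $\sigma(V)$. The pairs of $V$ are then HT-models of $\Pi^W$, and they are total by stability.

Conversely, suppose that there is no witness. We extend any initial segment $\sigma'\subsetneq\sigma$ by one element. Let $V$ consist of all pairs with $T\in W$ and $\langle H\cup\sigma',T\cup\sigma\rangle\models\Pi^\circ$. Then $W\subseteq V$. If $\sigma(V)\subseteq\sigma'$, then $V$ is a model whose profile differs from that of $W$, and so it is a witness. Hence some $q_i\in\sigma\setminus\sigma'$ has $V\models\mathbf Kl_i$, and we place it next. ∎

**Proof of Proposition 6.**

1. Let $W$ be an $\mathcal S$-world view of $\Gamma$. We choose a non-empty $W_0\subseteq W$ with at most $\max(1,N)$ members. Under G91, include for each $q_i\notin\sigma(W)$ some $T$ with $T\cup\sigma(W)\not\models\psi_i^\circ$. For a tame program, include enough belief sets to have $\mathbf l_j(W_0)=\mathbf l_j(W)$ for all $j$.

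   Put $A=\{T\cap Z\mid T\in W_0\}$ and $W_A=\{T\in W\mid T\cap Z\in A\}$. Then $W_0\subseteq W_A\subseteq W$. By Lemma 1(2) in the first case, and by equality of the images in the second, $W_A$ and $W$ give the same reduct. So $W_A$ is a G91-world view of $\Gamma\cup\Delta_A$.

   In the second case, a witness $V$ against $W_A$ would give the witness $W\cup V$ against $W$, by Lemma 3. Hence $W_A$ is a FAEEL-world view.

2. For each accepted $A$, choose an $\mathcal S$-world view $W_A$ of $\Gamma\cup\Delta_A$. If its profile is $\sigma$, then $W_A=\{T\in W_\sigma\mid T\cap Z\in A\}$.

   Under G91, colour $A$ by $\sigma$. If $A$ and $A'$ have the same colour, then $W_A\cup W_{A'}$ has profile $\sigma$ by Lemma 1(2). It is therefore a G91-world view of $\Gamma\cup\Delta_{A\cup A'}$.

   For an ordinary program under FAEEL, colour $A$ by an ordering of $\sigma$ given by Lemma 4. There are at most $(k+1)^k$ sequences of distinct atoms $q_i$, and the sequence determines $\sigma$. If $A$ and $A'$ have the same colour, then $W_A\cup W_{A'}$ is again a G91-world view of $\Gamma\cup\Delta_{A\cup A'}$. The common ordering supports all its belief sets, so it has no witness and is a FAEEL-world view. ∎
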